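# On the Smallest Possible Community Degree of Sparse Boolean Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (SAT 2021) proposed to explain the efficiency of SAT solvers through hierarchical community structure (HCS), the tree obtained by recursively maximizing modularity on the graph of a formula. One of their conditions for good HCS is that the community degree, the number of children of a node, is $O(\log n)$. We determine how far this condition can be tightened when modularity is maximized exactly.

We prove that the largest graph with no isolated vertices, maximum degree at most $d$ and community degree at most $k$ has $(d/2)^{(1+o(1))k\ln k}$ vertices as $k\to\infty$, uniformly in $d\ge3$. For bounded-degree formulas, the condition can therefore be tightened to $O(\log n/\log\log n)$ and no further, and we find the leading constant. With no bound on the degree, constant community degree and polylogarithmic leaf size force polynomial average degree. Finally, we construct bounded-degree 3-CNF formulas whose community degree is within a factor $1+\delta$ of the minimum, for any fixed $\delta>0$. They have constant leaf size and few inter-community edges, yet their shortest resolution refutations have size $2^{\Theta(n\log\log n/\log n)}$.

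## 1 Introduction

The graphs of industrial SAT instances tend to have high modularity [1]. This cannot by itself explain why they are easy, because formulas of high modularity can be exponentially hard for resolution [12]. A hard formula can sit inside one large community, or in the edges that join many small ones.

Li et al. [8] address both possibilities by decomposing communities recursively. They regard the resulting hierarchy as good if its leaves have size $O(\log n)$, each community has $O(\log n)$ children, and each partition cuts few edges. The bound on the number of children comes from their experiments. It is central to their proposal, since it limits the second hiding place.

**The Range of the Community Degree:** How much stronger can this bound be made? For an arbitrary recursive partition the question is empty, as any graph can be split in two repeatedly. In HCS, however, modularity chooses the number of parts. A path on $n$ vertices, for example, is split into $\Theta(\sqrt n)$ parts at the root. Li et al. do not construct a bounded-degree family with logarithmic community degree, and their final lower-bound argument assumes a family whose community degree is constant. We answer the question with a lower bound and matching constructions.

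**Contributions** (for exact modularity maximization, on graphs without isolated vertices):

1. **Density Lower Bound:** If a graph with $m$ edges has community degree at most $k$ and leaves with at most $\ell$ edges, then its average degree is at least $\frac12(m/\ell)^{\varepsilon_k}$, where $\varepsilon_k\sim1/(k\ln k)$. The exponent is asymptotically optimal as $k\to\infty$ (see Theorem 1).

2. **Sharp Threshold:** For fixed $d\ge3$, the least community degree of a graph with maximum degree at most $d$ and at least $n$ vertices is
$$(1+o(1))\,\frac{\ln n}{\ln(d/2)\,\ln\ln n}.\tag{1}$$
This follows from an estimate that is uniform in $d$ (see Theorem 2).

3. **Hard Formulas at the Threshold:** There are bounded-degree 3-CNF formulas whose community degree is within a factor $1+\delta$ of (1), whose other HCS parameters are also good, and which require resolution refutations of size $2^{\Omega(n\log\log n/\log n)}$ (see Theorem 3).

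## 2 Preliminaries

**Variable Incidence Graph (VIG):** The VIG of a CNF formula has the variables as vertices, and joins two of them if they share a clause. All graphs that we decompose are simple and have no isolated vertices. Each such graph is the VIG of some formula.

We write $|H|$ and $e(H)$ for the numbers of vertices and edges of $H$. For disjoint vertex sets $S,T$, the numbers of edges inside $S$, between $S$ and $T$, and leaving $S$ are $e(S)$, $e(S,T)$ and $\partial(S)$. The volume $\operatorname{vol}(S)$ is the sum of the degrees in $S$. A subscript names the graph or edge set when needed.

**Modularity:** Let $\operatorname{cut}(P)$ be the number of edges between different parts of a vertex partition $P$ of $H$. The modularity of $P$ is $1-\operatorname{cost}(P)/e(H)$, where
$$\operatorname{cost}(P)=\operatorname{cut}(P)+\frac1{4e(H)}\sum_{A\in P}\operatorname{vol}(A)^2 .$$
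A partition is *optimal* if it has minimum cost.

**Expansion and Resolution:** A graph $H$ has edge expansion at least $\alpha$ if $\partial(S)\ge\alpha|S|$ whenever $|S|\le|H|/2$. A Tseitin formula on $H$ has one variable per edge and prescribes the parity of the edges at each vertex, with odd total parity. It is unsatisfiable. If $H$ has bounded degree and edge expansion bounded away from zero, its resolution refutations have size $2^{\Omega(|H|)}$ [2, 15].

## 3 Hierarchical Community Structure

We use the definition of [8]. An *HCS decomposition* of $G$ is a tree whose nodes, the *communities*, are induced subgraphs of $G$. The root is $G$. At a community $C$ we choose an optimal partition of $C$, with degrees computed inside $C$. If it has one part, $C$ is a leaf. Otherwise the parts induce the children of $C$, and the edges between them are the *inter-community edges* of $C$.

The *community degree* of a decomposition is the largest number of children of a node. Optimal partitions need not be unique. Our lower bounds and our constructions both hold however ties are broken.

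We need some elementary properties of optimal partitions. Items (a)–(c) are well known [5, 7, 11, 13].

**Lemma 1.** *Let $P$ be an optimal partition of a graph with $m$ edges.*

- *(a) If $S\subseteq A\in P$, then $e(S,A\setminus S)\ge\operatorname{vol}(S)\operatorname{vol}(A\setminus S)/(2m)$.*
- *(b) If $A,A'\in P$ are distinct, then $e(A,A')\le\operatorname{vol}(A)\operatorname{vol}(A')/(2m)$.*
- *(c) Each part induces a connected graph with at least two vertices.*
- *(d) If $P$ has one part and all degrees are at most $d$, then $m\le d^2$.*

*Proof.* Items (a) and (b) say that splitting and merging do not lower the cost. Connectivity follows from (a). If $\{v\}$ were a part, summing (b) over the other parts would give $\deg v\le\deg v\cdot(2m-\deg v)/(2m)$, which is false. For (d), apply (a) to the two ends of an edge, of total volume $s\le2d$. This gives $s-2\ge s-s^2/(2m)$, so $m\le s^2/4$. ∎

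## 4 Theoretical Results

This section states the results and the main ideas. The proofs are in the Appendix.

**Small Community Degree Forces Density.** Suppose that every community has $k$ children of equal volume. By Lemma 1(a), a child stays in one piece only if its own partition cuts at least about a $1/k$ fraction of its edges. There are about $\ln n/\ln k$ levels, so the fraction of edges that reach the leaves is at most about $n^{-1/(k\ln k)}$. But the leaves have no isolated vertices, so the graph must have had many edges to begin with.

In general the partitions can be very uneven, and a single level may cut no edges at all. We handle this with a potential function that couples consecutive levels.

**Theorem 1.** *There are numbers $\varepsilon_k>0$, for $k\ge2$, with $\varepsilon_k\,k\ln k\to1$, such that the following hold.*

*(a) If a graph with $m$ edges has an HCS decomposition of community degree at most $k$ whose leaves have at most $\ell$ edges, then its average degree is at least $\frac12(m/\ell)^{\varepsilon_k}$.*

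*(b) For every $\delta>0$ there is a constant $g$ such that, for every sufficiently large $k$ and infinitely many $n$, some connected $n$-vertex graph has average degree at most $g\,n^{(1+\delta)\varepsilon_k}$, community degree $k$, and leaves with at most $k$ vertices.*

In particular, constant community degree and leaf size $O(\log n)$ require average degree $n^{\Omega(1)}$. Some hypothesis on the leaves is necessary, since a star is a single leaf. For bounded maximum degree, Lemma 1(d) supplies it.

**The Threshold for Bounded Degree.** Let $N(k,d)$ be the largest number of vertices of a graph that has maximum degree at most $d$, no isolated vertices, and an HCS decomposition of community degree at most $k$.

**Theorem 2.** *As $k\to\infty$, uniformly over all $d\ge3$,*
$$\ln N(k,d)=(1+o(1))\,k\ln k\,\ln(d/2).$$
*The lower bound on $N(k,d)$ is attained by connected graphs all of whose HCS decompositions have community degree $k$.*

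Solving $N(k,d)\ge n$ for $k$ gives (1). The factor $d/2$ arises because the average degree can fall from $d$ at the root to about $2$ in a large connected community, but no lower.

The constructions repeatedly join $k$ copies of a graph by slightly more than a $1/k$ fraction of new edges. The main task is to prove that the copies form the unique optimal partition at every level, even when the new edges are only a sparse matching.

**Lower Bounds at the Threshold.** Pushing the community degree close to its minimum does not make formulas easy, even when the other restrictions of [8] are imposed too.

**Theorem 3.** *Fix $d\ge3$ and $\delta>0$. For infinitely many $n$ there is an unsatisfiable 3-CNF formula on $n$ variables whose VIG is connected, has maximum degree at most $d$, and satisfies the following in every HCS decomposition.*

- *The community degree is at most $(1+\delta)\ln n/(\ln(d/2)\ln\ln n)$.*
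- *The leaves have size $O(1)$ and the depth is $O(\log n/\log\log n)$.*
- *A community with $s$ vertices has $O(\sqrt s+s\log\log n/\log n)$ inter-community edges.*

*Its shortest resolution refutation has size $2^{\Theta(n\log\log n/\log n)}$. The implied constants depend only on $d$ and $\delta$.*

## 5 Related Work

**Hard Formulas with Community Structure:** Mull et al. [12] proved resolution lower bounds for flat community structure. Li et al. [8] give hard formulas for several combinations of HCS parameters. Their argument that controls the community degree starts from an assumed family of constant community degree, and outlines a lower bound of $2^{\Omega(n^\varepsilon)}$. By Theorem 1, such a family must have polynomial average degree if its leaves have logarithmic size. Theorem 3 is unconditional and has a nearly linear exponent.

**Modularity and Expansion:** Fortunato and Barthélemy [7] identified the resolution limit of modularity. Louf, McDiarmid and Skerman [9] characterized, in terms of expansion, when an optimal partition splits a component. Our Lemma 2 uses the same splitting criterion. These results concern a single partition, which can have few parts even at bounded degree: by [9], two disjoint copies of a sufficiently good expander are split into just two parts. Our bound comes from accumulating the criterion over the whole hierarchy. We know of no earlier bound of this kind; see [11] for a recent survey of modularity.

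**Techniques:** Cutting a spanning tree into pieces, as in Lemma 5, and bounding modularity by eigenvalues are standard methods, used for instance by McDiarmid and Skerman [10]. Our bottom-up construction resembles the instance generator of [8], which does not guarantee that the planted hierarchy is the one selected by modularity. Lemma 6 gives this guarantee for our graphs.

## 6 Conclusions and Future Work

For bounded-degree formulas, the logarithmic bound on community degree in [8] is within a factor $\Theta(\log\log n)$ of the strongest bound that infinitely many formulas can meet. Nearly exponential resolution lower bounds persist within a factor $1+\delta$ of that limit.

These results are asymptotic and concern exact maximization, whereas the experiments in [8] use the Louvain heuristic. Whether that heuristic obeys the same threshold remains open. We also leave open the exact density exponent for each fixed $k$.

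# Appendix

## A Lower Bounds on the Community Degree

Fix a graph $G$ with $n$ vertices and $m$ edges, and an HCS decomposition of community degree at most $k$, where $k\ge2$. Put
$$\tau_k=\min\left\{\frac{(1-k^{-1/3})^3}{k},\ 10^{-5}k^{-2/3}\right\},\qquad \varepsilon=\varepsilon_k=\frac{\tau_k}{1+\ln(2k)}.$$
Then $\varepsilon_k k\ln k\to1$. Also $\varepsilon\le0.1$, $k^\varepsilon\le2$ and $\varepsilon\ln(2k)\le(1-\varepsilon)\tau_k$.

### A.1 A Potential Function

For a community $C$ with parent $C'$, let $r(C)=e(C)/e(C')$. Set $r(G)=0$, and define
$$\Phi(C)=\frac{e(C)^{1-\varepsilon}}{1+r(C)}.$$

**Lemma 2.** *Let $S$ be a set of vertices of a community $C$. With $r=r(C)$ and $q=\operatorname{vol}_C(S)/(2e(C))$, we have $e(S)\le q(1-r+rq)\,e(C)$.*

*Proof.* Volumes in the parent are at least those in $C$. So Lemma 1(a), applied in the parent, gives $\partial_C(S)\ge2rq(1-q)e(C)$. At the root this inequality is trivial. Now use $2e(S)=\operatorname{vol}_C(S)-\partial_C(S)$. ∎

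**Lemma 3.** *Let $r\in[0,1]$, and let $q_1\ge q_2\ge\cdots$ be at most $k$ positive numbers with sum $1$. With $x_i=q_i(1-r+rq_i)$,*
$$\sum_i\frac{x_i^{1-\varepsilon}}{1+x_i}\le\frac1{1+r}.$$

*Proof.* Let $w_i=(1+r)/(1+x_i)\le2$. We must show that $\sum_i w_ix_i^{1-\varepsilon}\le1$. Note that $q_i^2\le x_i\le q_i$. Expanding both sides verifies the identity
$$w_ix_i=q_i\Big(1-\frac{\sigma_i}{1+x_i}\Big),\qquad \sigma_i=q_i(1-r)^2+r^2(1-q_i)^2+r(1-r)q_i^2 .$$
We use three lower bounds:
$$\sigma_i\ge q_i(1-r)^2,\qquad \sigma_i\ge q_i^2(1-r),\qquad \sigma_i\ge q_i(1-q_i)^2.\tag{2}$$
The first is immediate, and the second comes from the first and last terms of $\sigma_i$. For the third, use $\alpha(1-r)^2+\beta r^2\ge\alpha\beta/(\alpha+\beta)$ with $\alpha=q_i$ and $\beta=(1-q_i)^2$, noting that $\alpha+\beta\le1$.

Let $u=(1-q_1)+(1-r)$.

*Case 1: $u\le1/100$.* By $x_1\ge q_1^2$ and the second bound in (2),
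$$w_1x_1^{1-\varepsilon}\le q_1^{0.8}\big(1-0.4(1-r)\big)\le e^{-0.4u}\le1-u/3.$$
For $i\ge2$ we have $x_i\le q_iu$, so $\sum_{i\ge2}x_i\le u^2$. By concavity,
$$\sum_{i\ge2}w_ix_i^{1-\varepsilon}\le2k^\varepsilon u^{2-2\varepsilon}\le4u^{1.8}\le u/3.$$
Adding the two estimates settles this case.

*Case 2: $u>1/100$.* Let $\Sigma=\sum_iq_i\sigma_i/(1+x_i)$. We claim that $\Sigma\ge\tau_k$.

If $q_1\le k^{-1/3}$, the third bound in (2) and $1/(1+x_i)\ge1-q_i$ give
$$\Sigma\ge(1-k^{-1/3})^3\sum_iq_i^2\ge(1-k^{-1/3})^3/k.$$
Suppose instead that $q_1>k^{-1/3}$. One of $1-r$ and $1-q_1$ exceeds $1/200$, so (2) gives $\sigma_1\ge q_1/40000$. Hence $\Sigma\ge q_1^2/80000\ge\tau_k$, which proves the claim.

Hölder's inequality now gives
$$\sum_iw_ix_i^{1-\varepsilon}\le\Big(\sum_iw_ix_i\Big)^{1-\varepsilon}\Big(\sum_iw_i\Big)^{\varepsilon}\le(1-\Sigma)^{1-\varepsilon}(2k)^\varepsilon\le e^{\varepsilon\ln(2k)-(1-\varepsilon)\tau_k}\le1.\qquad∎$$

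**Lemma 4.** *If a set $\mathcal F$ of communities partitions $V(G)$, then $\sum_{C\in\mathcal F}\Phi(C)\le m^{1-\varepsilon}$.*

*Proof.* Let $C$ have children $C_i$. Put $r=r(C)$ and $q_i=\operatorname{vol}_C(C_i)/(2e(C))$, and define $x_i$ as in Lemma 3. Lemma 2 gives $r(C_i)\le x_i$. Since $x^{1-\varepsilon}/(1+x)$ is increasing on $[0,1]$,
$$\sum_i\Phi(C_i)=e(C)^{1-\varepsilon}\sum_i\frac{r(C_i)^{1-\varepsilon}}{1+r(C_i)}\le\Phi(C).$$
Apply this repeatedly, starting from $\Phi(G)=m^{1-\varepsilon}$. ∎

*Proof of Theorem 1(a).* A leaf $C$ has no isolated vertices, so $|C|\le2e(C)\le4\ell^\varepsilon\Phi(C)$. Summing over the leaves gives $n\le4\ell^\varepsilon m^{1-\varepsilon}$, that is, $2m/n\ge\frac12(m/\ell)^\varepsilon$. ∎

### A.2 The Sharp Constant

Assume now that $G$ has maximum degree at most $d$.

**Lemma 5.** *A non-root community $C$ with $\mu$ edges satisfies*
$$|C|\le(1-r(C))\mu+(d^2+3)\sqrt\mu.$$
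*In particular, $r(C)\le1-1/d$ if $\mu\ge d^2(d^2+3)^2$.*

*Proof.* The graph $C$ is connected. Let $\lambda=\lceil\sqrt\mu\rceil$, root a spanning tree, and repeatedly remove a minimal rooted subtree with at least $\lambda$ vertices. This partitions $C$ into connected pieces with at most $d\lambda$ vertices each. All but at most one piece have at least $\lambda$ vertices.

There are at most $(\mu+1)/\lambda+1\le3\sqrt\mu$ pieces, so together they contain at least $|C|-3\sqrt\mu$ edges. Each piece has relative volume $q\le d^2/\sqrt\mu$. By Lemma 2, they contain at most $(1-r(C))\mu+d^2\sqrt\mu$ edges. This proves the first statement, and the second follows from $|C|\ge2\mu/d$. ∎

*Proof of the upper bound in Theorem 2.* Theorem 1(a) and Lemma 1(d) give $m\le d^2(2d)^{1/\varepsilon}$. Hence
$$\ln n\le\ln(2m)\le(2+1/\varepsilon)\ln(2d).\tag{3}$$
The ratio $\ln(2d)/\ln(d/2)$ tends to $1$ as $d\to\infty$. So, for any prescribed relative error, (3) settles all but finitely many $d$. It remains to treat a fixed $d$ as $k\to\infty$.

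Call a community *large* if it has more than $M=k^5$ edges. We may assume that $G$ is large. No leaf is large, by Lemma 1(d). Thus the non-large children of large communities form a set $\mathcal F$ that partitions $V(G)$.

By Lemma 5, large communities have depth at most $d\ln m$, which is $O(k\ln k)$ by (3). There are at most $m/M$ of them at each depth. Therefore $|\mathcal F|\le k(1+d\ln m)m/M=o(m)$.

For $C\in\mathcal F$ we have $(1-r(C))e(C)\le M^\varepsilon\Phi(C)$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality give
$$\frac{2m}d\le n\le M^\varepsilon m^{1-\varepsilon}+(d^2+3)\sqrt{|\mathcal F|\,m}=M^\varepsilon m^{1-\varepsilon}+o(m).$$
Hence $\ln m\le5\ln k+(\ln(d/2)+o(1))/\varepsilon$. As $n\le2m$, the bound follows. ∎

## B Graphs with the Smallest Community Degree

Fix $0<\eta\le1/100$. A *mixer of degree $c$* is a symmetric non-negative integer matrix $Y$ with row sums $c$, such that $\|Yy\|\le\eta c\|y\|$ for all $y\perp\mathbf 1$. Three standard properties follow from the definition.

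- In a mixer on $L$ indices, the entries from a set of $xL$ indices to its complement sum to at least $(1-\eta)cLx(1-x)$.
- A tensor product of mixers is a mixer.
- Merging the indices into classes of equal size $s$, and adding the entries, gives a mixer of degree $cs$.

For $3\le c\le L/2$ with $cL$ even, a random simple $c$-regular graph on $L$ vertices has all non-trivial eigenvalues $O(\sqrt c)$ in absolute value, with high probability and with an absolute implied constant [6, 14]. So we can fix an even $a\ge4/\eta$ such that
$$\text{for all even $c$ with $a\le c\le L/2$, some simple $c$-regular graph on $L$ vertices is a mixer.}\tag{4}$$
For large $k$, let $X$ be the adjacency matrix of such a graph, of degree $a$, on $\{1,\dots,k\}$.

### B.1 Certifying an Optimal Partition

**Lemma 6.** *Let $P^*=\{V_1,\dots,V_k\}$ partition a graph $H$ into sets of equal volume. Let each $V_i$ be divided into $L$ numbered cells, with volumes in $[(1-\eta)w,w]$. Let $F$ be the set of edges cut by $P^*$, and let $F'$ be a set of edges that join different cells of the same $V_i$. Put $\nu(v)=\deg_{F\cup F'}(v)+\deg_H(v)/k$, and extend $\nu$ additively to sets. Suppose that:*

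*(i) for $i\ne j$, there are $X_{ij}Y_{uv}$ edges between cell $u$ of $V_i$ and cell $v$ of $V_j$, where $Y$ is a mixer of degree $c$;*

*(ii) every union $S$ of $xL$ cells of one $V_i$ has $\partial_{F'}(S)\ge\gamma Lx(1-x)$;*

*(iii) $\gamma>\eta ac+\dfrac{w}{(1-\eta)k}$ and $c<\dfrac{(1-\eta)^2w}k$;*

*(iv) for every cell $C$ and every $S\subset C$ with $0<|S|\le|C|/2$,*
$$\partial_{H[C]}(S)>\nu(S)+\nu(C)\frac{\operatorname{vol}_H(S)}{\operatorname{vol}_H(C)}.$$
*Then $P^*$ is the unique optimal partition of $H$.*

*Proof.* Define $\operatorname{cost}'$ like $\operatorname{cost}$, with the same volumes, but count a cut edge only if it lies in $F\cup F'$ or inside a cell. Then $\operatorname{cost}'\le\operatorname{cost}$, with equality at $P^*$. It suffices to show that $P^*$ is the unique minimizer of $\operatorname{cost}'$.

*Step 1: a minimizer splits no cell.* Suppose that $P$ splits a cell. Independently in each cell $C$, choose a vertex with probability proportional to its degree, and move all of $C$ to the part of that vertex. Write $\pi_C(A)=\operatorname{vol}(A\cap C)/\operatorname{vol}(C)$. A vertex of $A\cap C$ moves with probability $1-\pi_C(A)$.

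Afterwards no edge inside a cell is cut. An edge of $F\cup F'$ can become cut only if one of its ends moves. The new volume of a part $A$ has mean $\operatorname{vol}(A)$ and variance
$$\sum_C\operatorname{vol}(C)\operatorname{vol}(A\cap C)(1-\pi_C(A)).$$
Since $\operatorname{vol}(C)\le2e(H)/k$, the expected change in $\operatorname{cost}'$ is at most
$$\sum_C\sum_{A\in P}\Big[\nu(S)\pi_C(\bar S)-\tfrac12\partial_{H[C]}(S)\Big],\qquad S=A\cap C,\quad\bar S=C\setminus A.$$
For each $C$ we have $\sum_A\nu(S)\pi_C(\bar S)=\sum_A\nu(\bar S)\pi_C(S)$, as both are the same sum over ordered pairs of distinct parts. So the bracket may be replaced by
$$\tfrac12\big[\nu(S)\pi_C(\bar S)+\nu(\bar S)\pi_C(S)-\partial_{H[C]}(S)\big].$$
This expression is symmetric in $S$ and $\bar S$. It is zero if either set is empty, and negative otherwise by (iv). Hence some outcome has smaller $\operatorname{cost}'$ than $P$.

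*Step 2: partitions into unions of cells.* Let $U=\operatorname{vol}(V_i)$, so that $2e(H)=kU$ and $(1-\eta)wL\le U\le wL$. For a part $A$ of $P$, let $x_iL$ be the number of cells in $A\cap V_i$, and let $z_i$ be their total volume. Since the values of $z_i$ over all parts sum to $U$,
$$2\big(\operatorname{cost}'(P)-\operatorname{cost}'(P^*)\big)=\sum_{A\in P}\Big[\partial_{F'}(A)-2e_F(A)+\frac{\sum_{i\ne j}z_iz_j-\sum_iz_i(U-z_i)}{kU}\Big].\tag{5}$$
Fix $A$, and put $R_1=L\sum_ix_i(1-x_i)$ and $R_2=L\sum_{i\ne j}x_ix_j$. By (ii), $\partial_{F'}(A)\ge\gamma R_1$.

Write the indicator vector of the cells of $A\cap V_i$ as $x_i\mathbf 1+y_i$. Then $y_i\perp\mathbf 1$ and $\|y_i\|^2=Lx_i(1-x_i)$. The matrix $X$ has zero diagonal, entries at most $1$ and row sums $a$, so (i) gives
$$2e_F(A)\le cR_2+\eta c\sum_{i,j}X_{ij}\|y_i\|\|y_j\|\le cR_2+\eta acR_1.$$
Also $(1-\eta)wLx_i\le z_i\le wLx_i$ and $U-z_i\le wL(1-x_i)$. The bracket in (5) is therefore at least
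$$\Big(\gamma-\eta ac-\frac w{(1-\eta)k}\Big)R_1+\Big(\frac{(1-\eta)^2w}k-c\Big)R_2.$$
Both coefficients are positive by (iii). Finally, $R_1=R_2=0$ only if $A$ is one of the $V_i$. So (5) is positive unless $P=P^*$. ∎

### B.2 Towers

A *tower* over a connected graph $B$ is a sequence $G_0=B,G_1,G_2,\dots$, where $G_t$ consists of $k$ disjoint copies of $G_{t-1}$ and a set $F_t$ of edges between different copies. The $k^t$ copies of $B$ in $G_t$ are its *blocks*. We make two requirements.

First, $F_t$ has $X_{ij}(Y_t)_{uv}$ edges between block $u$ of copy $i$ and block $v$ of copy $j$, where $Y_t$ is a mixer. Write its degree as $f_t/a$. Then $G_t$ is connected, and each of its blocks has volume
$$W_t=2e(B)+f_1+\dots+f_t.$$
Second,
$$(1+6\eta)\frac{W_{t-1}}k\le f_t\le(1+7\eta)\frac{W_{t-1}}k.\tag{6}$$
It follows that $W_t/W_0\le\exp((1+7\eta)t/k)$. Since $|G_t|\ge k^t$,
$$\ln|G_t|\ge\frac{k\ln k}{1+7\eta}\,\ln\frac{W_t}{W_0}.\tag{7}$$

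For $k$ large in terms of $\eta$ alone, (6) also gives
$$(1-\eta)f_{t-1}>\eta f_t+\frac{W_t}{(1-\eta)^2k}\quad(t\ge2),\qquad \frac{f_t}a<\frac{(1-\eta)^2W_t}k\quad(t\ge1).\tag{8}$$
For the first inequality, use $W_t\le(1+2/k)^2W_{t-2}$ together with
$$(1-\eta)(1+6\eta)>1+4\eta>\eta(1+7\eta)+(1-\eta)^{-2}.$$

Consider Lemma 6 for the $k$ copies of $G_{t-1}$ in $G_t$, with the blocks as cells. Let $F'$ consist of the copies of $F_{t-1}$, and take $w=W_t$, $c=f_t/a$ and $\gamma=(1-\eta)f_{t-1}$. Condition (i) holds by definition, (ii) holds because $X\otimes Y_{t-1}$ is a mixer, and (iii) follows from (8). For $t=1$ we have $L=1$, so we may take $F'=\emptyset$ and $\gamma$ arbitrarily large. Thus, **when the cells are the blocks, only condition (iv) needs checking.**

### B.3 Large Maximum Degree

Let $g=2a^3$, and let $B$ be a simple $g$-regular mixer on $k$ vertices. Here $k$ is large in terms of $\eta$ alone. The average degree of $G_t$ will be $W_t/k$.

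**Choosing the Degrees.** Call a pair $(c,s)$ admissible if $c=a$ and $2a\le s\le k$, or if $c\ge a$ is even and $s=k$. The least value of $acs$ over admissible pairs is $g$. Consecutive values have ratio at most $1+2/a\le1+\eta/2$.

Let $f_t=ac_ts_t$ be the least such value that is at least $(1+6\eta)W_{t-1}/k$. Then (6) holds, and $c_t$ and $s_t$ are non-decreasing.

**Adding the Edges.** Order $V(B)$ cyclically, and let $T_1,T_2,\dots$ be consecutive intervals of lengths $s_1,s_2,\dots$. Let $Y_t^*$ be a simple $c_t$-regular mixer on the $s_tk^{t-1}$ vertices in the copies of $T_t$ in $G_{t-1}$. It exists by (4): either $c_t=a\le s_t/2$, or $s_t=k$ and $c_t\le f_t\le2^tg\le k^t/2$.

Join vertex $u$ of copy $i$ to vertex $v$ of copy $j$ when $X_{ij}=(Y_t^*)_{uv}=1$. Merging the indices of $Y_t^*$ by blocks gives the required $Y_t$, so this is a tower.

A level with $s_t=k$ adds the same degree to all vertices. The other levels add degree $a^2$ to vertices in cyclic order. So the degrees in $G_t$ differ by at most $a^2\le\eta g$, and the minimum degree is at least $1-\eta$ times the maximum.

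**Optimality.** We verify Lemma 6 at each level $t$.

Suppose that $t=1$ or $s_{t-1}<k$, and use the blocks as cells. In the latter case $W_{t-2}/k\le f_{t-1}<a^2k$. So in both cases $f_t$ and $W_t/k$ are at most $2a^2k$. Each vertex then has at most $3a^2$ edges in $F\cup F'$ and degree at most $3a^2k$, which gives $\nu(v)\le6a^2$. The right side of (iv) is thus at most $13a^2|S|$. The left side is at least $(1-\eta)g|S|/2$, which is larger.

Suppose instead that $s_{t-1}=k$, and use single vertices as cells. Condition (iv) is vacuous. Condition (i) holds with $Y=Y_t^*$ and $c=f_t/(ak)$. As $X\otimes Y^*_{t-1}$ is a mixer on all vertices of $G_{t-1}$, condition (ii) holds with $\gamma=(1-\eta)f_{t-1}/k$. Let $w$ be the maximum degree of $G_t$, so that $W_t/k\le w\le W_t/((1-\eta)k)$. Dividing (8) by $k$ gives (iii).

Hence every HCS decomposition of $G_t$ follows the tower down to the blocks. A block has only $k$ vertices. So for $t\ge1$ the community degree is $k$, and the leaves have at most $k$ vertices.

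*Proof of Theorem 1(b).* By (7), the average degree of $G_t$ is $gW_t/W_0\le g|G_t|^{(1+7\eta)/(k\ln k)}$. Take $7\eta<\delta$ and $k$ large. ∎

Given $d>4g$, stop at the last $t$ with $W_t/k\le d/2$. Then $G_t$ has maximum degree at most $d$, and $W_t/W_0\ge d/(4g)$. By (7), for $k$ large in terms of $\eta$ alone,
$$\ln N(k,d)\ge\frac{k\ln k}{1+7\eta}\,\ln\frac d{4g}.\tag{9}$$

### B.4 Fixed Maximum Degree

Now fix $d\ge3$. To reach the constant $\ln(d/2)$, we need blocks whose average degree is close to $2$. We use the following simple observation.

**Lemma 7.** *Partition a graph $H$ into connected sets of equal size $s$. Suppose that contracting them, and deleting loops, gives maximum degree $\Delta$ and edge expansion at least $\alpha$. Then $|S|\le s\big(1+(1+\Delta)/\alpha\big)\partial(S)$ whenever $|S|\le|H|/2$.*

*Proof.* Suppose that $S$ contains $i$ of the sets and splits $j$ of them. Then $j\le\partial(S)$. An edge leaving the union of the $i$ sets either leaves $S$ or ends in a split set, so $\alpha i\le\partial(S)+\Delta j$. Finally, $|S|\le s(i+j)$. ∎

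**The Block.** For every large even $h$ there is a bridgeless cubic graph $Z$ on $h$ vertices with edge expansion at least $1/6$. Indeed, a random cubic graph has both properties with high probability [3, 4].

Form $B$ by replacing each vertex of $Z$ with a triangle, and each edge with a path having $p$ inner vertices, one path at each corner. Here $p\ge6$ is even. Then $B$ is bridgeless and has $b=h(3+3p/2)\le2hp$ vertices, and $W_0=2b+3h$. Group each triangle with its three half-paths. Lemma 7 gives
$$|S|\le50p\,\partial_B(S)\qquad\text{for }|S|\le b/2.\tag{10}$$
A ball of radius $200p$ in $B$ meets boundedly many paths. It therefore has at most $\kappa p$ vertices, for an absolute constant $\kappa\ge1$.

We choose the parameters in this order. Put $\theta=\eta/(15\kappa d)$. Fix $h$ with $\eta\theta h\ge a^2$. Then let $k$ be large, and take $\theta k/2\le p\le\theta k$. Implied constants below may depend on $\eta$ and $d$. In particular, $b=\Theta(k)$.

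**Choosing the Degrees.** Since $W_{t-1}/k\ge\theta h$, the interval in (6) has length at least $a^2$. So we can choose $f_t=ac_t$ in it, with $c_t\ge a$ even. Let $J$ be the largest index with
$$f_1+\dots+f_J\le(1-5\eta)(d-2)b.$$
For large $k$ we have $W_J\le db$, and hence $f_t=O(1)$ for $t\le J+1$. It follows that
$$J=\Theta(k),\qquad W_J/W_0\ge(1-5\eta)d/2.\tag{11}$$

**Choosing the Endpoints.** We first reserve some paths for use in Appendix C. Fix a subtree $Z_0$ of $Z$ with $\lceil\eta h\rceil$ vertices. A path of $B$ is *reserved* if its edge in $Z$ has an end in $Z_0$. It is a *spoke* if it is reserved and its edge does not belong to the tree $Z_0$.

There are at least $\eta h/2$ spokes, with at least $\eta b/4$ inner vertices in total. At most a $3\eta$ fraction of the paths are reserved, so the unreserved paths have at least $(1-4\eta)b$ inner vertices.

We choose sets $T_J,T_{J-1},\dots,T_1$ of inner path vertices, with $|T_t|=f_t$, such that:

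- $T_J$ lies on spokes, and the other sets lie on unreserved paths;
- no vertex belongs to more than $d-2$ sets;
- $T_t$ and $T_{t+1}$ are disjoint, and the vertices of their union are at pairwise distance more than $200p$ in $B$.

Choose the vertices one at a time. At each step the distance requirement excludes at most $(3db/k)\kappa p\le\eta b/5$ vertices. This leaves a choice for $T_J$. For the other sets, at most $(1-5\eta)b$ vertices have already been used $d-2$ times, so again a choice remains.

**Adding the Edges.** Let $Y_1$ be the $1\times1$ matrix $(c_1)$. For $t\ge2$, take $Y_t$ of degree $c_t$ from (4). The matrix $X\otimes Y_t$ prescribes $f_t$ edges at each block. Attach them to distinct vertices of that block's copy of $T_t$. Each $F_t$ is then a matching, and $G_J$ is a simple graph of maximum degree at most $d$.

**Optimality.** We check (iv) at level $t$. Let $T=T_t\cup T_{t-1}$, where $T_0=\emptyset$. We claim that
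$$|S\cap T|\le\partial_B(S)/2\qquad\text{for }0<|S|\le b/2.$$
Both sides add over the components of $B[S]$, so assume that $S$ is connected. If $|S\cap T|\le1$, the claim holds because $B$ is connected and bridgeless. Otherwise, each vertex of $S\cap T$ has at least $100p$ vertices of $S$ within distance $100p$, and these neighbourhoods are disjoint. So $100p|S\cap T|\le|S|$, and (10) proves the claim.

For a block $C$, (6) gives $\nu(C)\le4W_t/k=4\operatorname{vol}(C)/k$. The right side of (iv) is therefore at most
$$|S\cap T|+\frac{5d|S|}k\le\Big(\frac12+250d\theta\Big)\partial_B(S)<\partial_B(S).$$
Hence every HCS decomposition of $G_J$ follows the tower down to the blocks.

**Inside a Block.** Consider a non-leaf community with $\mu$ edges that is contained in a block. It is connected. Call a part of its optimal partition *big* if its volume is at least $\sqrt{2\mu}$. There are at most $\sqrt{2\mu}$ big parts, and by Lemma 1(b) every inter-community edge touches one.

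A connected subset of $B$ that contains $j$ vertices of degree $3$ is left by at most $j+2$ edges. So the community has at most
$$3h+2\sqrt{2\mu}\tag{12}$$
inter-community edges. By connectivity, its number of children exceeds this by at most one. As $\mu=O(k)$, that number is $O(\sqrt k)$, and so less than $k$.

Thus $G_J$ has community degree $k$. By (7) and (11), for $k$ large in terms of $\eta$ and $d$,
$$\ln N(k,d)\ge\ln|G_J|\ge\frac{k\ln k}{1+7\eta}\,\ln\frac{(1-5\eta)d}2.\tag{13}$$

*Proof of the lower bound in Theorem 2.* Choose $d_0=d_0(\eta)$ so that $\ln(d/(4g))\ge(1-\eta)\ln(d/2)$ for all $d\ge d_0$. Use (9) for these $d$, and (13) for the finitely many others. For $k$ large in terms of $\eta$, and all $d\ge3$, this gives
$$\ln N(k,d)\ge(1-O(\eta))\,k\ln k\,\ln(d/2),$$
with an absolute implied constant. Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎

## C Resolution Bounds

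We prove Theorem 3. Let $G=G_J$ be the graph of Section B.4, with $\eta$ small in terms of $\delta$, and let $n=bk^J$.

**The HCS Parameters.** By (11), $\ln n=\Theta(k\ln k)$. So $k=\Theta(\log n/\log\log n)$ and $\ln\ln n\sim\ln k$, and (13) gives the stated bound on the community degree.

The leaves have at most $d^2$ edges, by Lemma 1(d). By Lemma 5 the depth below a block is $O(\log k)$, so the total depth is $O(k)$. A copy of $G_t$ with $t\ge1$ and $s$ vertices has $f_tk^t/2=O(s/k)$ inter-community edges. A community with $s$ vertices inside a block has $O(\sqrt s)$, by (12).

**The Formula.** In every block, call the triangles that come from $Z_0$ *active*. We define paths, called *wires*, between corners of active triangles.

- Each edge of $Z_0$ gives one wire in each block, namely its path together with the two corners.
- For each vertex of $T_J$, fix a segment of its spoke that joins it to a corner of an active triangle. Each edge of $F_J$, extended by these segments at both ends, is a wire.

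The vertices of $T_J$ lie on different spokes, so the wires are vertex-disjoint. The edges added at levels below $J$ avoid the reserved paths. Hence an edge of $G$ with both ends on wires belongs to a wire or to an active triangle.

The formula has a variable $x_v$ for each vertex of $G$, and the following clauses:

1. the two clauses expressing $x_u=x_v$, for each edge $uv$ of a wire;
2. the four clauses prescribing the parity of the three corners, for each active triangle, where exactly one triangle has odd parity;
3. the unit clause $\neg x_v$, for each vertex $v$ on no wire;
4. the clause $\neg x_u\vee\neg x_v$, for each edge $uv$ that is in no wire and no active triangle.

This is a 3-CNF formula whose VIG is exactly $G$. Each clause of type 4 is implied by one of type 3.

**Lower Bound.** Let $\Gamma$ be the graph whose vertices are the active triangles and whose edges are the wires. It has maximum degree at most $3$. Contracting its copies of $Z_0$, which have constant size, gives the mixer $X\otimes Y_J$ of constant degree $f_J$. By Lemma 7, the edge expansion of $\Gamma$ is bounded away from zero.

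Set the variables off the wires to $0$, and identify the variables on each wire. The clauses of types 1, 3 and 4 become trivially true, and those of type 2 become a Tseitin formula on $\Gamma$. Any satisfying assignment of our formula would have this form, so the formula is unsatisfiable. Substituting constants and identifying variables do not increase the size of a shortest resolution refutation. Every refutation therefore has size
$$2^{\Omega(|\Gamma|)}=2^{\Omega(k^J)}=2^{\Omega(n/k)}.$$

**Upper Bound.** We describe a decision tree that finds a falsified clause. Query all ends of edges of $F_J$. Unless a clause is already falsified, the restricted formula splits into variable-disjoint formulas on the $k$ copies of $G_{J-1}$, and one of them is unsatisfiable. Continue in that copy. On reaching a block, query all of its variables.

The tree has depth at most $b+\sum_{t\le J}f_tk^t=O(n/k)$, so it yields a resolution refutation of size $2^{O(n/k)}$. Since $k=\Theta(\log n/\log\log n)$, this proves Theorem 3. ∎
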